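# A Critical Nonlinearity for Nearly-Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a nearly-linear network ever makes use of its nonlinearity when it is trained with SGD. For two-layer Leaky ReLU networks with negative slope $1-\epsilon$, the answer is governed by an explicit value $\epsilon_c$. This value is proportional to the learning rate $\eta$ over the batch size, and it is computed from the residuals of linear regression. Below $\epsilon_c$, a network of any width stays within $O(\epsilon)$ of a linear function for $e^{c/\eta}$ steps. This gives an *a priori* generalization bound that does not grow during that whole period. Above a constant multiple of $\epsilon_c$, a wide network with a suitable random initialization, trained on regular data, beats every linear model by a constant after polynomially many steps. For homoscedastic residuals the multiple is one, so the threshold is exact.

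## 1 Introduction

A neural network can represent many more functions than training will ever produce. A useful theory of generalization has to say which ones are left out, preferably before training starts.

Golikov (2024) obtained a guarantee of this kind for Leaky ReLU networks whose negative slope $1-\epsilon$ is close to one. Under gradient flow, such a network follows a proxy built from a linear network, and the proxy has few parameters. The resulting bound diverges with training time. His experiments suggest that the linear regime is indeed temporary: the loss first settles at the level of linear regression, and later drops below it.

Expressivity puts no obstacle in the way of this drop. The activation satisfies $\phi^\epsilon(s)+\phi^\epsilon(-s)=\epsilon|s|$, so any $\epsilon>0$ is as good as a ReLU once the weights are large. It is therefore natural to expect that a small $\epsilon$ only postpones nonlinear learning by a polynomial factor. We ask: *does this remain true for SGD, or is there a least amount of nonlinearity that SGD can use?*

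**Idea.** Gradient flow on a linear network conserves the imbalance between the layers. The nonlinearity breaks this law by $O(\eta\epsilon)$ per step, which lets the weights grow. Minibatches of size $B$ break it by $O(\eta^2/B)$ per step, which makes large weights shrink. Both effects are quadratic in the weights, so the same one prevails at every large scale.

**Contributions.** We identify the balance point $\epsilon_c$ in Equation (2). Theorem 5.2 confines SGD to nearly linear functions for exponentially many steps when $\epsilon<\epsilon_c$, and Corollary 5.3 turns this into a generalization bound. Theorem 5.4 is a converse. It is exact for homoscedastic residuals and holds up to a constant factor otherwise. Section 6 evaluates the threshold for XOR.

## 2 Comparison to previous work

**Advantages.**

1. For two layers, the penalty of Golikov (2024) grows doubly exponentially with flow time. Ours is constant up to flow time $\eta e^{c/\eta}$. It needs no assumption on the trajectory, no whitening, and no finite arithmetic precision.
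2. We treat the actual SGD iterates, with no injected noise and no diffusion approximation. The confinement theorem covers every width and every initialization of bounded norm.
3. Existing limit theorems for the effect of SGD noise describe $O(\eta^{-2})$ steps (Li et al., 2022). Our confinement lasts exponentially longer. Our converse follows the weights until their squared norm reaches order $1/\epsilon$.
4. Stability arguments give norm bounds of order $1/\eta$ at stable minima (Wu & Su, 2023). For $\epsilon\asymp\eta$, a bound of that order would still allow a nonlinear part of order one. We get $O(\epsilon)$ along the trajectory.

**Disadvantages.**

1. We consider two layers, a fixed batch size, and small $\eta$. Full-batch gradient descent is not covered.
2. The threshold is explicit, but we do not evaluate the other constants. They may depend badly on the input dimension.
3. The converse needs regular data, a wide network, and an initialization that is large compared to the linear regression solution. It shows that the loss drops, and does not describe what happens afterwards.

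## 3 Related work

**Networks that behave linearly.** Zhang et al. (2025) show that bias-free two-layer networks follow linear dynamics on symmetric data with odd targets. Holzmüller & Steinwart (2022) and Boursier & Flammarion (2024) construct problems on which training gets stuck at a linear fit. Those results rely on special data or initializations, whereas our obstruction comes from sampling noise. Kumar et al. (2024) use a weakly nonlinear activation to model delayed feature learning. A recent preprint (arXiv:2612.27349) reports an onset of nonlinear learning as the activation moves away from the identity. It treats the regime below the onset perturbatively, at a fixed training time. Slow dynamics that preserve an already learned linear component appear in Berthier et al. (2023) and Gerbelot & Mourrat (2026).

**Regularization by gradient noise.** It is known that SGD effectively penalizes squared per-example gradients (Smith et al., 2021). Blanc et al. (2020) and Li et al. (2022) analyze the corresponding drift near minimizers, and the latter work contains the Lyapunov operator we use in Appendix B. The imbalance is conserved by gradient flow on linear networks (Du et al., 2018), and Ziyin et al. (2024) compute its drift under SGD. Varre et al. (2024) show that label noise pushes two-layer linear networks towards low rank.

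**Noise thresholds.** The closest threshold results concern stochastic differential equations. Pillaud-Vivien et al. (2022) prove that enough label noise sends a quadratically parametrized linear model to zero. Chen et al. (2023) give a local condition for noise to make an invariant set attractive. Our network is not started near an invariant set, and its linear part remains free to fit the data.

**Techniques.** We use drift bounds in the style of Hajek (1982) and perturbed test functions (Kushner, 1984). The use of a regular value to force the growth of a homogeneous network follows Chizat & Bach (2018).

## 4 Our approach

**A two-neuron computation.** Take $d=B=1$, $x=\pm1$, and $y=1$. Consider two neurons whose output and input weights are $(\alpha_1,\alpha_1)$ and $(\alpha_2,-\alpha_2)$, with $\alpha_1,\alpha_2>0$. To fit the data, both must become large. A step with residual $\xi$ multiplies one neuron by $1+\eta\xi$ and the other by $1-(1-\epsilon)\eta\xi$. Hence $\alpha_1\alpha_2$ is multiplied by
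$$1+\eta\epsilon\xi-(1-\epsilon)\eta^2\xi^2 .$$
On the linear plateau $\xi\approx1$, so growth requires $\epsilon\gtrsim\eta$.

**The general case.** We need a replacement for $\alpha_1\alpha_2$ that measures the size of the network and has no fluctuations of order $\eta$. A smoothed nuclear norm of the imbalance matrix has both properties. For the converse, we average out the fast fluctuations of the linear part and show that the remaining slow flow grows exponentially.

## 5 Main result

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. We put $s_-=\max(0,-s)$ and $\Delta X=X_{t+1}-X_t$. The symbol $\mathbb E_t$ denotes expectation given the history up to step $t$. Positive constants $c,C$ may change from line to line, and never depend on the width, $\eta$, or $\epsilon$.

### 5.1 Setup

**Model.** Let $\phi^\epsilon(s)=s+\epsilon s_-$. The weights form a matrix $\Theta=(a,W)\in\mathbb R^{n\times(1+d)}$ with rows $\theta_i=(a_i,w_i)$, and $N=\|\Theta\|^2$. The network is
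$$f(x)=\sum_{i=1}^n a_i\phi^\epsilon(w_i\cdot x)=u\cdot x+\epsilon h(x),\qquad u=W^\top a,\quad h(x)=\sum_i a_i(w_i\cdot x)_- . \tag{1}$$
On the unit ball, $|h(x)|\le\|a\|\|W\|\le N/2$.

**Data.** The data distribution $\mathcal D$ has $\|x\|\le1$ and $y=\pm1$. The training distribution $P$ is the empirical distribution of $m$ independent samples. We allow $m=\infty$, meaning $P=\mathcal D$.

**Training.** Each step draws $B$ independent examples from $P$ and makes a gradient step of size $\eta$ on their average of $\frac12(y-f(x))^2$. We set $(\phi^\epsilon)'(0)=1$. A subscript $t$ refers to the state after $t$ steps.

**Performance measure.** The training loss is $\mathcal L(f)=\frac12\mathbb E_P(y-f(x))^2$, and $\mathcal L_{\rm lin}$ is its minimum over linear functions. The risk and the empirical margin risk are
$$R[f]=\mathcal D\{yf(x)<0\},\qquad \hat R_\gamma[f]=P\{yf(x)<\gamma\}.$$

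### 5.2 Generalization bound

Let $u_*$ be the least squares solution for $P$, and let $r=y-u_*\cdot x$ be its residual. Since $\mathbb E_P[rx]=0$, we can define
$$H=\mathbb E_P[xx^\top],\qquad \Sigma=\mathbb E_P[r^2xx^\top],\qquad G(w)=\mathbb E_P[r\,(w\cdot x)_-]=\tfrac12\mathbb E_P\big[r\,|w\cdot x|\big].$$
The *critical nonlinearity* is
$$\boxed{\ \epsilon_c=\frac{\eta}{B}\,\min_{\|w\|=1}\frac{\sqrt{\operatorname{tr}\Sigma\cdot w^\top\Sigma w}}{2|G(w)|}\ } \tag{2}$$
Cauchy–Schwarz gives the easily computed lower bound $\epsilon_c\ge\frac\eta B\sqrt{\operatorname{tr}\Sigma}$.

**Assumption 5.1.** For some $\mu>0$:

- (i) $\mathbb E_P[(y-u\cdot x)^2(v\cdot x)^2]\ge\mu(1+\|u\|^2)\|v\|^2$ for all $u,v\in\mathbb R^d$;
- (ii) $\max_{\|w\|=1}|G(w)|\ge\mu$.

Part (i) says that per-example gradients are nondegenerate at every linear model. By compactness, it holds for some $\mu$ if $x$ has a density. It also holds almost surely for $m\ge2d$ samples from a density. Part (ii) says that some neuron correlates with the residual.

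**Theorem 5.2.** *Fix $\mu,\beta>0$, $B\ge1$, and $\vartheta\in(0,1)$. There are $c,C>0$, depending only on these numbers, such that the following holds. Let $P$ satisfy Assumption 5.1, and let $\eta\le c$ and $0\le\epsilon\le\vartheta\epsilon_c$. Take any width and any initialization with $\|\Theta_0\|\le\beta$. Then, with probability at least $1-e^{-c/\eta}$, for all $t\le e^{c/\eta}$,*
$$N_t\le C,\qquad \sup_{\|x\|\le1}|f_t(x)-u_t\cdot x|\le C\epsilon,\qquad \mathcal L(f_t)\ge\mathcal L_{\rm lin}-C\epsilon .$$

**Corollary 5.3.** *Fix the parameters of Theorem 5.2, together with $\eta,\epsilon$, $\delta\in(0,1)$, and a finite $m\ge d$. Put $\gamma=2C\epsilon$. Outside an event of probability $\delta+e^{-c/\eta}$, whenever the hypotheses of the theorem hold, we have for all $t\le e^{c/\eta}$*
$$R[f_t]\le\hat R_\gamma[f_t]+\sqrt{\frac{2d\ln(em/d)}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

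Neither the hypotheses nor the penalty involve the trained weights.

### 5.3 Sharpness of the threshold

Bars denote quantities computed from $\mathcal D$ instead of $P$. For $d\ge2$, we call $\mathcal D$ *regular* if:

- it satisfies Assumption 5.1;
- $x\neq0$ almost surely, and $x/\|x\|$ has a bounded density on the sphere;
- $\bar G$ is either semialgebraic or $C^\infty$ away from the origin.

The last condition holds, for instance, when both classes have smooth densities on the sphere. We call $\mathcal D$ *homoscedastic* if $\bar\Sigma$ is a multiple of $\bar H$. This is automatic when $\bar u_*=0$, because then $r^2=1$.

In the next theorem, the rows of $\Theta_0$ are independent. Each is $\beta/\sqrt n$ times a uniform point of $[-1,1]\times S^{d-1}$.

**Theorem 5.4.** *Fix a regular $\mathcal D$ and $B\ge1$. There is $\Gamma\ge1$, with $\Gamma=1$ if $\mathcal D$ is homoscedastic, such that for all $\vartheta>\Gamma$ and $\delta\in(0,1)$ there are $c,C>0$ with the following property. Suppose*
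$$n,m\ge C,\qquad \beta^2\ge C\big(\|\bar u_*\|+m^{-1/2}\big),\qquad 0<\epsilon=\vartheta\bar\epsilon_c\le c\min(\beta^2,\beta^{-2}).$$
*Then, with probability at least $1-\delta$ over the sample, the initialization, and the minibatches,*
$$\mathcal L(f_t)\le\mathcal L_{\rm lin}-c\quad\text{for some }t\le\frac{C\ln(1/\epsilon)}{\eta\epsilon}.$$

## 6 Example

Let $x$ be uniform on the unit circle, let $y=\operatorname{sign}(x_1x_2)$, and take $P=\mathcal D$. Then $u_*=0$ and $\Sigma=H=I/2$. Integrating over the quadrants gives, for $v\in\mathbb R^2$,
$$G(v)=\tfrac1\pi\operatorname{sign}(v_1v_2)\big(|v_1|+|v_2|-\|v\|\big).$$
This distribution is regular and homoscedastic, and
$$\epsilon_c=\frac{\pi}{4-2\sqrt2}\cdot\frac\eta B\approx2.68\,\frac\eta B .$$

Fix any $\beta>0$, a large width, and a small $\eta$. For $\epsilon=2.6\,\eta/B$, SGD fails to improve on the zero predictor by more than $O(\eta)$ during $e^{c/\eta}$ steps. For $\epsilon=2.7\,\eta/B$, it improves by a constant within $O(\eta^{-2}\ln(1/\eta))$ steps. Both statements hold with high probability.

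## 7 Proof of the main result

### 7.1 The update

Put $z=u-u_*$, $E=\frac12z^\top Hz$, and $F=\sum_ia_iG(w_i)=\mathbb E_P[rh]$. The residual of the network is $\xi=y-f(x)=r-z\cdot x-\epsilon h(x)$, so
$$\mathcal L(f)-\mathcal L_{\rm lin}=-\epsilon F+\tfrac12\mathbb E_P(z\cdot x+\epsilon h)^2. \tag{3}$$

For a minibatch $(x_k,y_k)_{k\le B}$, define
$$g=\frac1B\sum_k\xi_kx_k,\qquad p_i=-\frac1B\sum_k\xi_k\mathbf 1[w_i\cdot x_k<0]\,x_k,\qquad \mathsf M(g)=\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix}.$$
Let $\Xi$ have rows $(w_i\cdot p_i,\ a_ip_i)$. One step of SGD is
$$\Delta\Theta=\eta\,\Theta\mathsf M(g)+\eta\epsilon\,\Xi,\qquad \|g\|\le\max_k|\xi_k|,\quad\|\Xi\|\le\sqrt N\max_k|\xi_k| . \tag{4}$$

Let $J$ be the differential of $\Theta\mapsto u$. Its adjoint is $J^*g=\Theta\mathsf M(g)=(Wg,ag^\top)$. Therefore
$$K:=JJ^*=\|a\|^2I+W^\top W,\qquad \Delta z=\eta Kg+\eta\epsilon J\Xi+(\Delta W)^\top\Delta a. \tag{5}$$

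Assumption 5.1(i) gives $H,\Sigma\succeq\mu I$. We also have $u_*^\top Hu_*\le1$, $\operatorname{tr}\Sigma\le1$, and $|G(w)|\le\|w\|/2$.

### 7.2 Proof of Theorem 5.2

We use the following standard drift bound.

**Lemma 7.1.** *Let $X_t$ be adapted with $X_0\le A$, and let $\sigma$ be a stopping time. Suppose that for $t<\sigma$ we have $|\Delta X|\le M\delta\le1$, and that $\mathbb E_t\Delta X\le-\delta$ whenever also $X_t\ge A$. Then $X_t\ge A+2$ for some $t\le\min(T,\sigma)$ with probability at most $T^2e^{-1/(2M^2\delta)}$.*

*Proof.* Let $j<t$ be the last index with $X_j\le A$. Then $X_{j+1}\le A+1$. Over the next $k=t-j-1$ steps, the martingale part of the stopped process gains at least $1+k\delta$. For fixed $j,t$, Azuma's inequality bounds the probability of this by
$$\exp\Big(-\frac{(1+k\delta)^2}{8kM^2\delta^2}\Big)\le e^{-1/(2M^2\delta)}.$$
A union bound over $j,t$ finishes the proof. ∎

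Put $\chi=B\epsilon/\eta$. By Assumption 5.1(ii), $\chi\le1/(2\mu)$. We work in a region $N\le N_1$, where the constant $N_1$ is chosen at the end. Only terms written as $O_1(\cdot)$ may depend on $N_1$. We take $\eta$ small enough that $\epsilon N_1\le1$.

**The linear part.** Let $e=-Hz$. Since $\mathbb E_tg=e+O_1(\eta)$, Equation (5) gives
$$|\Delta E|=O_1(\eta),\qquad \mathbb E_t\Delta E=-\eta\,e^\top Ke+O_1(\eta^2). \tag{6}$$
If $E\ge2$, then $-u\cdot e\ge2E-\sqrt{2E}\ge2$ and $\|e\|^2\ge2\mu E\geq4\mu$. In that case,
$$e^\top Ke=\|a\|^2\|e\|^2+\|We\|^2\ge2\|e\|\,|u\cdot e|\ge8\sqrt\mu . \tag{7}$$
Choose $A_1\ge\max(2,E_0)$, and then $D\ge1$ such that $E\le A_1+2$ implies $\|u\|\le D$. Both can be taken to depend only on $\beta$ and $\mu$.

**The imbalance.** Let $Q=aa^\top-WW^\top$. Fix a smooth convex function $\varphi$ with $\varphi=0$ on $(-\infty,1]$ and $\varphi'=1$ on $[2,\infty)$. Define
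$$V=2\operatorname{tr}\varphi(Q)-\operatorname{tr}Q,\qquad S=\nabla_QV=2\varphi'(Q)-I .$$
The matrix $S$ has operator norm at most one. It is also Lipschitz in $Q$, since applying a Lipschitz function to symmetric matrices preserves its Lipschitz constant in Frobenius norm.

**Lemma 7.2.** *If $\|u\|\le D$, then*
$$N-2D-4\le V\le N,\qquad \max\big(\|Sa-a\|,\ \|SW+W\|\big)\le2\sqrt{D+2}.$$

*Proof.* The matrix $Q$ has at most one positive eigenvalue. Call it $\lambda$, and set $\lambda=0$ if there is none. Clearly $\lambda\le\|a\|^2$. If $\|a\|^2\ge D$, testing $Q$ on $a/\|a\|$ gives
$$\lambda\ge\|a\|^2-\|u\|^2/\|a\|^2\ge\|a\|^2-D .$$
The bound $\lambda\ge\|a\|^2-D$ is trivial otherwise. The first claim now follows from $V=N-2(\|a\|^2-\varphi(\lambda))$ and $\lambda-2\le\varphi(\lambda)\le\lambda$.

If $\lambda\le1$, then $S=-I$ and $\|a\|^2\le D+1$, which proves the second claim. Otherwise let $v$ be a unit eigenvector for $\lambda$, so that $S+I=2\varphi'(\lambda)vv^\top$. From $(a\cdot v)^2-\|W^\top v\|^2=\lambda\ge\|a\|^2-D$ we get
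$$\|a-(a\cdot v)v\|^2+\|W^\top v\|^2\le D .$$
This bounds $SW+W$, and it bounds $Sa-a$ when $\lambda\ge2$. When $\lambda<2$, we use $\|Sa-a\|\le2\|a\|\le2\sqrt{D+2}$. ∎

**The drift.** Suppose $N\le N_1$ and $\|u\|\le D$, so that $|\xi|\le D+2$. Write $\Xi=(\alpha,\Omega)$. When we insert (4) into $Q$, the first-order terms coming from $\Theta\mathsf M(g)$ cancel:
$$\Delta Q=\eta\epsilon\big(a\alpha^\top+\alpha a^\top-W\Omega^\top-\Omega W^\top\big)+\eta^2\big(Wgg^\top W^\top-\|g\|^2aa^\top\big)+O_1(\eta^3).$$
The remainder is measured in nuclear norm. Hence $|\Delta V|=O_1(\eta^2)$ and $\Delta V=\operatorname{tr}(S\Delta Q)+O_1(\eta^4)$. Lemma 7.2 lets us replace $Sa$ by $a$ and $SW$ by $-W$:
$$\Delta V=2\eta\epsilon\langle\Theta,\Xi\rangle-\eta^2g^\top Kg+O(\eta^2\sqrt N)+O_1(\eta^3).$$

Let $\Sigma_u=\mathbb E_P[(y-u\cdot x)^2xx^\top]$. We have
$$\mathbb E_t\langle\Theta,\Xi\rangle=2\mathbb E_P[\xi h]\le2F+2\|z\|\|a\|\|W\|,\qquad \mathbb E_t[gg^\top]\succeq\tfrac1B\mathbb E_P[\xi^2xx^\top].$$
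Consequently,
$$\mathbb E_t\Delta V\le\frac{\eta^2}{B}Z+C\eta^2\sqrt N+O_1(\eta^3),\qquad Z=4\chi F+4\chi\|z\|\|a\|\|W\|-\operatorname{tr}(K\Sigma_u). \tag{8}$$

The hypothesis $\epsilon\le\vartheta\epsilon_c$ and the AM–GM inequality give
$$4\chi F\le\vartheta\sum_i\big(a_i^2\operatorname{tr}\Sigma+w_i^\top\Sigma w_i\big)=\vartheta\operatorname{tr}(K\Sigma).$$
Moreover, $\operatorname{tr}(K\Sigma_u)\ge\mu N$, $\operatorname{tr}(K\Sigma)\ge\mu N$, and $|\operatorname{tr}K(\Sigma_u-\Sigma)|\le C\|z\|N$. For a small constant $c_1$, there are three cases:

- If $\|z\|\le c_1$, then $Z\le-(1-\vartheta)\mu N+Cc_1N$.
- If $\|a\|^2\le c_1N$, then $Z\le-\mu N+C\sqrt{c_1}N$.
- Otherwise $Z\le CN$, while $e^\top Ke\ge\mu^2c_1^3N$.

Thus $Z/B\le-c_2N+M\,e^\top Ke$ for some constants $c_2,M>0$ independent of $N_1$. By (6) and (8), the function $U=V+M\eta E$ satisfies
$$|\Delta U|=O_1(\eta^2),\qquad \mathbb E_t\Delta U\le\eta^2\big(-c_2N+C\sqrt N+O_1(\eta)\big). \tag{9}$$

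**Choosing the constants.** Take $A_2\ge\beta^2+1$ such that $-c_2N+C\sqrt N\le-2$ for all $N\ge A_2-1$. Set $N_1=A_2+2D+6$, and only then take $\eta$ small. In particular, we require $M\eta(A_1+2)\le1$, so $U_0\le A_2$.

Let $\sigma$ be the first step at which $E\ge A_1+2$ or $U\ge A_2+2$. Before $\sigma$ we have $\|u\|\le D$, and Lemma 7.2 gives $N\le N_1$. All the estimates above therefore apply.

By (6) and (7), the drift of $E$ is at most $-\eta\sqrt\mu$ when $E\ge A_1$. When $U\ge A_2$ we have $N\ge A_2-1$, so by (9) the drift of $U$ is at most $-\eta^2$. Two applications of Lemma 7.1 give
$$\Pr(\sigma\le T)\le2T^2e^{-c'/\eta}.$$
For small enough $c$, this proves the bound on $N_t$. The other two claims follow from (1) and (3). ∎

### 7.3 Proof of Corollary 5.3

On the event of Theorem 5.2,
$$\mathbf 1[yf_t(x)<0]\le\mathbf 1[y\,u_t\cdot x<C\epsilon]\le\mathbf 1[yf_t(x)<\gamma].$$
The sets $\{y\,u\cdot x<C\epsilon\}$ are positivity sets of a $d$-dimensional affine space of functions, so their VC dimension is at most $d$. By the VC bound (Mohri et al., 2018, Corollary 3.19), with probability $1-\delta$ the measure of every such set exceeds its empirical measure by at most the stated penalty. ∎

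### 7.4 Proof of Theorem 5.4

**The potential.** Put $\kappa=\eta/(B\epsilon)$ and $\kappa_c=\eta/(B\bar\epsilon_c)$. The number $\kappa_c$ depends only on $\mathcal D$, and $\kappa=\kappa_c/\vartheta$. Let $\bar\kappa=\kappa$ if $\mathcal D$ is homoscedastic, and $\bar\kappa=0$ otherwise. Define
$$\psi(a,w)=\operatorname{cut}\Big(\frac{a^2}{\|w\|^2}\Big)\,a\,\bar G(w)-\frac{\bar\kappa}{4}\big(a^2\operatorname{tr}\bar\Sigma+w^\top\bar\Sigma w\big).$$
The cutoff takes values in $[0,1]$, equals one on $[0,2]$, and vanishes on $[3,\infty]$. The first term is zero at $w=0$. We take the cutoff smooth if $\bar G$ is smooth, and $C^2$ piecewise polynomial otherwise.

The function $\psi$ is positively 2-homogeneous, even in $w$, and at most $|a|\|w\|$. Its gradient is globally Lipschitz, because the bounded angular density makes
$$\nabla\bar G(w)=-\mathbb E_{\mathcal D}\big[\bar r\,\mathbf 1[w\cdot x<0]\,x\big]$$
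Lipschitz on the sphere.

The function $\psi$ is also positive somewhere on $[-1,1]\times S^{d-1}$. Indeed, let $w$ attain the minimum in (2) for $\mathcal D$, and take $a=\operatorname{sign}(\bar G(w))\sqrt{w^\top\bar\Sigma w/\operatorname{tr}\bar\Sigma}$. Then $\psi(a,w)=\frac12(\kappa_c-\bar\kappa)\,w^\top\bar\Sigma w>0$.

We measure the mismatch between $\psi$ and the training distribution by
$$\omega=\sup_{w\ne0}\big\|\mathbb E_P[r\mathbf 1[w\cdot x<0]x]+\nabla\bar G(w)\big\|+\|\kappa\Sigma-\bar\kappa\bar\Sigma\|+\kappa\min_{\rho\in\mathbb R}\|\Sigma-\rho H\| .$$
For $P=\mathcal D$, we have $\omega=0$ in the homoscedastic case and $\omega\le2\kappa_c/\vartheta$ otherwise. For samples, $\omega$ converges to its population value as $m\to\infty$, by the uniform law of large numbers for half-spaces. Also, with probability at least $1-\delta/8$ for large $m$, Assumption 5.1(i) holds with $\mu/2$ and $\|u_*-\bar u_*\|\le C/\sqrt m$.

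It therefore suffices to treat a fixed $P$ with these two properties and $\omega\le\omega_0$, where $\omega_0>0$ depends only on $\psi,\mu,B,\kappa_c$. In the non-homoscedastic case $\psi$ does not depend on $\vartheta$, so we may then take $\Gamma=\max(1,4\kappa_c/\omega_0)$.

**The slow flow.** Let $\Phi(\Theta)=\sum_i\psi(\theta_i)$ and $q=\Phi/N$. Let $\Pi=I-J^*K^{-1}J$ be the orthogonal projection onto $\ker J$. The slow flow is
$$\frac{d\Theta^\circ}{d\tau}=\mathcal F(\Theta^\circ),\qquad \mathcal F=\Pi\nabla\Phi .$$
It conserves $u$. Given a starting point of squared norm $N_0$, put
$$\mathcal U_\nu=\{\|a\|^2\ge\nu N_0,\ N\le N_0/\nu\}.$$
On this set $cN_0I\preceq K\preceq CN_0I$, and $\mathcal F$ is Lipschitz with a constant depending only on $\psi$ and $\nu$.

The next two lemmas show that the flow starts growing and keeps growing. Their constants depend only on $\psi$, and we prove them in Section 7.5.

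**Lemma 7.3.** *There are $T_1\ge1$ and $\nu,q_1>0$ such that the following holds with probability tending to one as $n\to\infty$, uniformly in $\beta$. The flow from the random initialization stays in $\mathcal U_{2\nu}$ on $[0,T_1]$, and it ends with $q\ge2q_1$ and $N\ge3N_0$.*

**Lemma 7.4.** *There are $q_0\in(0,q_1)$, $T_2\ge1$, and $\nu,c_0>0$ such that the following holds at every width. If initially $q\ge q_0$ and $\|u\|\le c_0N_0$, then on $[0,T_2]$ the flow stays in $\mathcal U_{2\nu}$ and has $\Phi\ge q_0N_0$. It ends with $q\ge q_0+c_0$ and $N\ge3N_0$.*

SGD follows this flow, with one step corresponding to slow time $\eta\epsilon$. We prove this in Appendix B.

**Lemma 7.5.** *Fix $T\ge1$ and $\nu>0$. There are $c,C>0$, depending only on $T,\nu,\psi,\mu,B,\kappa_c$, with the following property. Start SGD and the slow flow from the same point. Suppose that $|a_i|\le\|w_i\|$ for all $i$ at this point, and that*
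$$\varrho:=\epsilon(N_0+N_0^{-1})\le c,\qquad \iota_0:=\frac{\|z_0\|+\|u_*\|}{N_0}\le1 .$$
*Suppose the flow stays in $\mathcal U_{2\nu}$ on $[0,T]$. Let $t_1=\lfloor T/(\eta\epsilon)\rfloor$, and let $s>0$ satisfy $C\omega\le s\le c$. Then, with probability at least $1-C(\varrho+\iota_0)^{1/4}/s$:*

- *(a) $\|\Theta_{\lfloor\tau/(\eta\epsilon)\rfloor}-\Theta^\circ(\tau)\|\le s\sqrt{N_0}$ for all $\tau\le T$;*
- *(b) at step $t_1$, we have $|a_i|\le\|w_i\|$ for all $i$, and $\|z\|\le\varrho^{1/4}N_0$;*
- *(c) $\big|\frac1{t_1}\sum_{t<t_1}\big(\mathcal L_{\rm lin}-\mathcal L(f_t)-\epsilon\Phi(\Theta_t)\big)\big|\le s\,\epsilon N_0$.*

**Iterating.** Fix $s$ so small that two properties hold.

- In Lemmas 7.3 and 7.4, every point within $s\sqrt{N_0}$ of the endpoint has $q\ge q_0$ and $2N_0\le N\le CN_0$.
- In Lemma 7.4, every point within $s\sqrt{N_0}$ of the trajectory has $\Phi\ge(q_0/2+s)N_0$.

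Set $\omega_0=s/C$, with $C$ from Lemma 7.5. These choices do not involve $\delta$.

Divide the run into windows. Window $0$ has slow length $T_1$, and the others have slow length $T_2$. Call a window successful if (a)–(c) hold in it. A superscript $(k)$ refers to the start of window $k$, so $\beta^2\le N^{(0)}\le2\beta^2$. Fix a small $c_*>0$, assume $2\epsilon\beta^2<c_*$, and stop after the first window with $\epsilon N^{(k)}\ge c_*$.

As long as the windows succeed, we have
$$q^{(k+1)}\ge q_0,\qquad 2N^{(k)}\le N^{(k+1)}\le CN^{(k)},\qquad \iota^{(k+1)}\le(\varrho^{(k)})^{1/4}+\frac{\|u_*\|}{N^{(k+1)}} .$$
Every window we reach thus has $\epsilon N^{(k)}\le Cc_*$. Summing geometric series over these windows gives
$$\sum_k\big(\varrho^{(k)}+\iota^{(k)}\big)^{1/4}\le C\Big(c_*+\frac{\epsilon+\|u_*\|+\|u_0\|}{\beta^2}\Big)^{1/16},$$
provided the expression in parentheses is at most one.

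We have $\mathbb E\|u_0\|^2\le\beta^4/n$. Hence, by choosing $c_*$ and the constants of the theorem, we can make the right side as small as we wish with probability $1-\delta/8$. Lemma 7.3 also applies with probability $1-\delta/8$. The hypotheses of Lemmas 7.4 and 7.5 then hold wherever we need them, and the conditional failure probabilities sum to at most $\delta/2$.

If all windows succeed, there are at most $C\ln(1/\epsilon)$ of them, since $\beta^2\ge\epsilon$. In the last one, (a) and (c) show that the average of $\mathcal L_{\rm lin}-\mathcal L(f_t)$ is at least $q_0c_*/2$. Some step attains at least this average. ∎

### 7.5 Proofs of Lemmas 7.3 and 7.4

*Proof of Lemma 7.3.* By homogeneity, take $\beta=1$. Let a single neuron follow $\dot\theta=\nabla\psi(\theta)$ from a uniform point of $[-1,1]\times S^{d-1}$. Euler's identity gives $\frac{d}{d\tau}\|\theta\|^2=4\psi$. Along this flow $\psi$ is nondecreasing, and by Cauchy–Schwarz so is $\psi/\|\theta\|^2$.

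With positive probability, $\psi\ge c\|\theta\|^2$ initially. On this event $\psi$ grows exponentially, and $\psi\le|a|\|w\|$ keeps $|a|\ge c$. Hence $\inf_\tau\mathbb E\,a(\tau)^2>0$, and we can fix $T_1\ge1$ with
$$\mathbb E\,\psi(\theta(T_1))\ge1,\qquad \mathbb E\|\theta(T_1)\|^2\ge7.$$

Now let $\tilde\Theta$ solve $\dot{\tilde\Theta}=\nabla\Phi(\tilde\Theta)$ from $\Theta_0$. Its rows are $n^{-1/2}$ times independent copies $\theta_i(\tau)$ of the neuron above. It satisfies the slow equation up to the error $J^*K^{-1}J\nabla\Phi$, where
$$J\nabla\Phi=\frac1n\sum_i\big(w_i\,\partial_a\psi(\theta_i)+a_i\nabla_w\psi(\theta_i)\big).$$
The summands are odd under $w\mapsto-w$, and this reflection preserves the law of $\theta(\tau)$. They therefore have mean zero.

The summands of $J\nabla\Phi$, $\|a\|^2$, $N$, and $\Phi$ are bounded and uniformly Lipschitz on $[0,T_1]$. So these four quantities converge uniformly to their means, in probability. In particular, $\tilde\Theta$ stays in $\mathcal U_{4\nu}$ for a suitable $\nu$, and the error tends to zero. Grönwall's inequality gives $\sup_{\tau\le T_1}\|\Theta^\circ-\tilde\Theta\|\to0$ in probability. Since $N_0\le2$, the lemma follows. ∎

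*Proof of Lemma 7.4.* Write $\mathcal F=\nabla\Phi-J^*\lambda$, where $\lambda=K^{-1}J\nabla\Phi$. Since $\Phi\le\|a\|\sqrt N$, a positive lower bound on $q$ gives $\|a\|^2\ge cN$ and hence $\|\lambda\|\le C$. Euler's identity and $J\Theta=2u$ give
$$\dot N=4\Phi-4\lambda\cdot u,\qquad \dot q=\frac{\|\mathcal F-2q\Theta\|^2-4q\,\lambda\cdot u}{N}. \tag{10}$$

For each width up to $d+1$, consider the set of networks with $N=1$, $u=0$, $a\ne0$, and no zero row. It is a manifold, because $J$ is onto there and $\Theta\in\ker J$. The critical values of $\Phi$ on these manifolds have measure zero, by Sard's theorem or its semialgebraic version. Choose $q_0\in(0,q_1)$ that is not a critical value.

We claim that for some $c_3\in(0,q_0/2)$, at every width,
$$|q-q_0|\le c_3\ \text{ and }\ \|u\|\le c_3N\quad\Longrightarrow\quad\|\mathcal F-2q\Theta\|^2\ge c_3N. \tag{11}$$
Otherwise there is a sequence of networks with $N=1$, $q\to q_0$, $u\to0$, and $\|\mathcal F-2q\Theta\|\to0$. Associate with each the probability measure $\sum_i\|\theta_i\|^2\delta_{\theta_i/\|\theta_i\|}$ on $S^d$, omitting zero rows. Along a subsequence, these measures and the multipliers converge to some $\pi$ and $\lambda$. The limits satisfy
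$$\int aw\,d\pi=0,\qquad \nabla\psi(\theta)=\mathsf M(\lambda)\theta+2q_0\theta\quad\text{on }\operatorname{supp}\pi .$$

By Carathéodory's theorem, there are at most $d+1$ points $\theta_j$ in the support, with positive weights $\pi_j$ summing to one, such that $\sum_j\pi_ja_jw_j=0$. The network with rows $\sqrt{\pi_j}\,\theta_j$ has $N=1$, $u=0$, and $\nabla\Phi=J^*\lambda+2q_0\Theta$. Euler's identity gives $\Phi=q_0>0$, so $a\neq0$. This makes $q_0$ a critical value, a contradiction.

Now take $c_0\le c_3$ small, and recall that $u$ is conserved. By (10) and (11), as long as $q\ge q_0/2$ we have $q_0N\le\dot N\le CN$. We also have $\dot q\ge c_3/2$ whenever $|q-q_0|\le c_3$. Thus $q$ never falls below $q_0$, and it is at least $q_0+c_3$ after time $2$. The lemma follows with $T_2=\max(2,q_0^{-1}\ln3)$ and $\nu$ small. ∎

## 8 Conclusion

Under SGD, a weak nonlinearity can delay nonlinear learning for an exponentially long time. Below an explicit threshold of order $\eta/B$, a two-layer network obeys the generalization bound of a linear classifier throughout that time. For regular data and the initializations of Theorem 5.4, this threshold has the right order, and it is exact when the residuals are homoscedastic.

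## References

- R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055, 2023.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- C. Gerbelot, J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869, 2026.
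- E. Golikov. A generalization bound for nearly-linear networks. TMLR, 2024. arXiv:2407.06765.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability, 1982.
- D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. JMLR, 2022.
- *Hysteretic dynamics of nonlinear learning in neural networks.* arXiv:2612.27349, 2026.
- T. Kumar, B. Bordelon, S. Gershman, C. Pehlevan. Grokking as the transition from lazy to rich training dynamics. ICLR, 2024.
- H. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- L. Pillaud-Vivien, J. Reygner, N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. COLT, 2022.
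- S. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.
- A. Varre, M. Sagitova, N. Flammarion. SGD vs GD: Rank deficiency in linear networks. NeurIPS, 2024.
- L. Wu, W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.
- Y. Zhang, A. Saxe, P. Latham. When are bias-free ReLU networks effectively linear networks? TMLR, 2025.
- L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

## A Discussion

**Assumptions.** Theorem 5.2 uses Assumption 5.1(ii) only to ensure $\epsilon=O(\eta)$. One may impose that condition directly instead, for example when the residual is pure noise.

**Heteroscedastic data.** The averaged dynamics in Appendix B contains the antisymmetric matrix $\mathcal A(\Sigma)-\Sigma/2$, which vanishes when $\Sigma\propto H$. In general it rotates all input weights, and it can decrease $\Phi$. This is why we lose a constant factor. We do not know the exact threshold in that case.

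**Other architectures.** At depth $L$, the leading nonlinear gain has degree $L$ in the weights, while squared gradients have degree $2L-2$. These degrees agree only for $L=2$, so deeper networks need a different argument.

## B Missing calculations in Section 7

We prove Lemma 7.5. Let $\sigma$ be the first step at which $\Theta_t\notin\mathcal U_\nu$. All one-step estimates below are for $t<\sigma$. Put
$$\ell=1+\|z\|,\qquad\iota=\frac{\|z\|+\|u_*\|}{N_0},\qquad\zeta=\sqrt{\epsilon N_0},\qquad \mathsf D(X)=\begin{pmatrix}\operatorname{tr}X&0\\0&X\end{pmatrix}.$$
We will repeatedly use
$$\eta\le C\epsilon,\qquad\iota\le C,\qquad|\xi|\le C\ell,\qquad\epsilon\ell\le C\varrho,\qquad\max(\zeta,\zeta/N_0)\le\sqrt\varrho .$$
Each step has length $O(\varrho\sqrt{N_0})$, so it stays in $\mathcal U_{\nu/2}$.

The inequalities $|a_i|\le\|w_i\|$ persist. Indeed, $g_i=g+\epsilon p_i$ satisfies $\eta\|g_i\|\le1$, and
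$$\Delta(\|w_i\|^2-a_i^2)=\eta^2\big(a_i^2\|g_i\|^2-(w_i\cdot g_i)^2\big)\ge-\eta^2\|g_i\|^2(\|w_i\|^2-a_i^2).$$
The cutoff in $\psi$ is thus inactive on the iterates. From $\xi=r-z\cdot x+O(\epsilon N_0)$ and the definition of $\omega$, we get
$$\begin{aligned}
\mathbb E_tg&=-Hz+O(\epsilon N_0),\\
\mathbb E_t[gg^\top]&=\Sigma/B+O(\varrho+\|z\|+\|z\|^2),\\
\mathbb E_t\Xi&=\nabla\Phi+\tfrac\kappa2\Theta\mathsf D(\Sigma)+\sqrt{N_0}\,O(\omega+\varrho+\|z\|),\\
F&=\Phi+\tfrac\kappa4\operatorname{tr}(K\Sigma)+O(\omega N_0).
\end{aligned}\tag{12}$$

### B.1 Bounding the linear part

By (5), $\Delta z=\eta Kg+O(\eta\epsilon N_0\ell^2)$. Since $\epsilon+\epsilon N_0\le2\sqrt\varrho\,\zeta$, this gives
$$\|\Delta z\|\le C\eta N_0\ell,\qquad \mathbb E_t\Delta z=-\eta KHz+O\big(\eta N_0\sqrt\varrho\,(\zeta+\|z\|)\big).$$
Using $\eta N_0\le C\zeta^2$, we obtain for small $\varrho$
$$\mathbb E_t\Delta E\le\eta N_0(-cE+C\zeta^2),\qquad(\Delta E)^2\le C\eta N_0(\zeta^2E+\varrho E^2+\zeta^4).$$
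Hence
$$\mathbb E_t\Delta(E^2)\le\eta N_0(-cE^2+C\zeta^4).\tag{13}$$
Iteration yields $\mathbb E[\|z_t\|^4;\,t\le\sigma]\le C(e^{-c\eta N_0t}\|z_0\|^4+\zeta^4)$.

Write $\operatorname{av}X=t_1^{-1}\sum_{t<t_1}\mathbb E[X_t;\,t<\sigma]$. Since $\eta N_0t_1\asymp N_0/\epsilon$, Jensen's inequality gives
$$\operatorname{av}\|z\|\le C\zeta,\qquad\operatorname{av}\|z\|^2\le C\zeta^2,\qquad\operatorname{av}\|z\|^3\le C\zeta^2(\zeta+\iota_0N_0).$$
Therefore the quantity
$$\mathcal R=\varrho+\iota+\|z\|+\|z\|^2+\iota\|z\|^2/\zeta^2\qquad\text{satisfies}\qquad\operatorname{av}\mathcal R\le C(\sqrt\varrho+\iota_0).\tag{14}$$

By (13), $E_{t\wedge\sigma}^2+C\eta N_0\zeta^4(t_1-t)$ is a nonnegative supermartingale for $t\le t_1$. Its initial value is at most $C(\|z_0\|^4+\epsilon N_0^3)$. The maximal inequality and the moment bound at $t_1$ give
$$\mathbb E\max_{t\le t_1\wedge\sigma}\|z_t\|\le CN_0(\iota_0+\varrho^{1/4}),\qquad\mathbb E[\|z_{t_1}\|;\,t_1\le\sigma]\le CN_0\sqrt\varrho.\tag{15}$$

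### B.2 Removing the fast fluctuations

Let $b=K^{-1}z$, so that $\|b\|\asymp\|z\|/N_0\le\iota$. On $d\times d$ matrices, define
$$\mathcal T(X)=HKX+XKH,\qquad\mathcal A(X)=HK\,\mathcal T^{-1}(X).$$
The matrix $HK$ is conjugate through $H^{1/2}$ to a positive definite matrix with eigenvalues of order $N_0$. Hence $\mathcal T$ is invertible and $\mathcal A$ is bounded. Since $\mathcal T(K^{-1})=2H$, we have $\mathcal A(H)=H/2$.

Our test functions are
$$\hat\Theta=\Theta\big[I-\mathsf M(b)+\mathsf D(\mathcal A(bb^\top))\big],\qquad Y=z\cdot b .$$
As functions of $\Theta/\sqrt{N_0}$, the quantities $b$, $\mathcal A$, $\hat\Theta/\sqrt{N_0}$, and $Y/N_0$ have bounded first and second derivatives on $\mathcal U_{\nu/2}$. The bounds do not depend on the width.

Let $\mathcal N$ stand for any expression of the form
$$\eta\Lambda(g)+O\big(\eta\epsilon(\iota+\varrho)\ell^2\big),$$
where $\Lambda$ is a linear map determined by $\Theta_t$, with norm $O(\iota\|b\|)$. Terms of size $\eta^2\iota\ell^2$ or $\eta^3\ell^3$ are of this form. By the first line of (12), $\mathbb E_t\mathcal N=O(\eta\epsilon\mathcal R)$.

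**The linear part of a step.** Let $\Theta'=\Theta(I+\eta\mathsf M(g))$. Direct expansion gives
$$z'-z=\eta Kg+\eta^2(u\cdot g)g,$$
$$K'-K=\eta\big(2(u\cdot g)I+ug^\top+gu^\top\big)+O(\eta^2N_0\ell^2).$$
We have $\|u\|\le\iota N_0$ and $b'-b=O(\eta\ell)$. The identity $K(b'-b)=(z'-z)-(K'-K)b'$ therefore gives
$$b'-b=\eta g+\mathcal N .$$
The operator $\mathcal A$ depends smoothly on $K/N_0$. It changes by a term linear in $g$ of size $O(\eta\iota\ell)$, plus $O(\eta^2\ell^2)$. Hence
$$\mathcal A'(b'b'^\top)-\mathcal A(bb^\top)=\mathcal A\big(\eta(gb^\top+bg^\top)+\eta^2gg^\top\big)+\mathcal N .$$

**The full step.** The differential of $b$ is $K^{-1}J+O(\|b\|/\sqrt{N_0})$. So the differentials of $\hat\Theta$ and $Y$ are $\Pi+O(\|b\|)$ and $O(\|b\|\sqrt{N_0})$, respectively. Adding $\eta\epsilon\Xi$ to $\Theta'$ thus changes $\hat\Theta$ by $\eta\epsilon\Pi\Xi+\sqrt{N_0}\,\mathcal N$, and it changes $Y$ by $N_0\mathcal N$. Using $\mathsf M(g)\mathsf M(b)=\mathsf D(gb^\top)$, we arrive at
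$$\begin{aligned}
\Delta\hat\Theta={}&\eta\,\Theta\mathsf D\big(\mathcal A(gb^\top+bg^\top)-gb^\top\big)+\eta^2\,\Theta\mathsf D\big(\mathcal A(gg^\top)-gg^\top\big)\\
&+\eta\epsilon\,\Pi\Xi+\sqrt{N_0}\,\mathcal N,\\
\Delta Y={}&2\eta\,z\cdot g+\eta^2g^\top Kg+N_0\,\mathcal N .
\end{aligned}\tag{16}$$

We take conditional expectations of the three main terms of $\Delta\hat\Theta$, using (12).

1. Substituting $-HKb$ for $g$ in the first term gives $-\mathcal A(\mathcal T(bb^\top))+HKbb^\top=0$ inside $\mathsf D$. The rest of its mean is $O(\eta\epsilon\sqrt{N_0}\|z\|)$.
2. We have $\eta^2/B=\eta\epsilon\kappa$, and $\mathcal A(H)=H/2$ implies $\kappa\mathcal A(\Sigma)=\kappa\Sigma/2+O(\omega)$. So the second term has mean $\eta\epsilon\big[-\frac\kappa2\Theta\mathsf D(\Sigma)+\sqrt{N_0}\,O(\omega+\mathcal R)\big]$.
3. We have $J(\Theta\mathsf D(\Sigma))=(\operatorname{tr}\Sigma)u+\Sigma u$, so $\Pi$ changes $\Theta\mathsf D(\Sigma)$ by only $O(\iota\sqrt{N_0})$. So the third term has mean $\eta\epsilon\big[\mathcal F+\frac\kappa2\Theta\mathsf D(\Sigma)+\sqrt{N_0}\,O(\omega+\mathcal R)\big]$.

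Similarly, $\mathbb E_t\Delta Y=-4\eta E+\eta\epsilon\kappa\operatorname{tr}(K\Sigma)+O(\eta\epsilon N_0\mathcal R)$. Equation (3) gives $\mathcal L_{\rm lin}-\mathcal L(f_t)=\epsilon F-E+O(\epsilon N_0\mathcal R)$. Together with the last line of (12), this yields
$$\begin{aligned}
\mathbb E_t\Delta\hat\Theta&=\eta\epsilon\,\mathcal F(\Theta_t)+\eta\epsilon\sqrt{N_0}\,O(\omega+\mathcal R),\\
\mathbb E_t\Delta Y&=4\eta\big(\mathcal L_{\rm lin}-\mathcal L(f_t)-\epsilon\Phi(\Theta_t)\big)+\eta\epsilon N_0\,O(\omega+\mathcal R).
\end{aligned}\tag{17}$$

### B.3 Summing over a window

By (16), the increments of $\hat\Theta/\sqrt{N_0}$ and $Y/N_0$ are $O(\eta\|b\|\ell+\eta\epsilon\ell^2)$. Their squares are therefore $O(\eta\epsilon\mathcal R)$. By Doob's inequality, the martingale parts of these processes have expected maximum at most $C\sqrt{\operatorname{av}\mathcal R}$ up to step $t_1\wedge\sigma$. In addition, both $\|\hat\Theta-\Theta\|/\sqrt{N_0}$ and $|Y|/N_0$ are $O(\|z\|/N_0)$.

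Now sum (17), and use (14) and (15). We obtain a random variable $X\ge\eta\epsilon$ with $\mathbb EX\le C(\varrho+\iota_0)^{1/4}$ such that, for all $t\le t_1\wedge\sigma$,
$$\Big\|\Theta_t-\Theta_0-\eta\epsilon\sum_{j<t}\mathcal F(\Theta_j)\Big\|\le(C\omega+X)\sqrt{N_0},$$
$$\Big|\eta\sum_{j<t}\big(\mathcal L_{\rm lin}-\mathcal L(f_j)-\epsilon\Phi(\Theta_j)\big)\Big|\le(C\omega+X)N_0 .$$
The first inequality and the discrete Grönwall lemma give
$$\|\Theta_t-\Theta^\circ(\eta\epsilon t)\|\le C(\omega+X)\sqrt{N_0}\qquad(t\le t_1\wedge\sigma).$$

By the lower bound on $s$ and Markov's inequality, $C(\omega+X)\le s/2$ except with probability $C(\varrho+\iota_0)^{1/4}/s$. On this event $\sigma>t_1$, because the flow stays in $\mathcal U_{2\nu}$ and $s$ is small. This proves (a), since the flow moves by only $O(\eta\epsilon\sqrt{N_0})$ per step.

Dividing the second inequality by $\eta t_1\asymp1/\epsilon$ proves (c). The inequalities $|a_i|\le\|w_i\|$ were shown to persist above. Finally, by (15) and Markov's inequality, the bound on $\|z_{t_1}\|$ in (b) fails with additional probability at most $C\varrho^{1/4}$. ∎
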